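# Convex Losses for Top-k Separable Classification: List Size, Dimension and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-class classification when some linear model with bounded scores always ranks the true label among its $k$ highest scores, with margin $\gamma$. For $k=1$, convex loss minimization finds a perfect classifier. For $k\ge2$, Yang and Koyejo (2020) showed that cross-entropy can fail, and the losses that they proved to work are non-convex. We determine what convex losses can achieve when the learner may use any fixed feature map and may output $\ell\ge k$ labels. (1) On linear scores, a consistent convex loss exists if and only if $\ell>2(k-1)/\gamma$. (2) For every fixed $k\ge2$, the number of features needed for shorter lists is $d^{\Theta(\log(k/(\gamma\ell)))}$, once this ratio and the input dimension $d$ are large enough. The upper bound comes with a Perceptron algorithm, and the lower bound holds for every feature map, convex loss and decoder. (3) Any statistical query algorithm, convex or not, needs complexity $d^{\Omega(\sqrt k)}$ unless its lists have size polynomial in $1/\gamma$.

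## 1 Introduction

Top-$k$ error is a standard measure for classification with many classes. An input often fits several labels although only one is recorded, so the classifier is allowed $k$ guesses. The natural noiseless assumption is then *top-$k$ separability*: some linear model always has the recorded label among its $k$ highest scores.

For $k=1$ this is linear separability, and the Perceptron, the multi-class SVM and the cross-entropy (CE) loss all find a separator. Yang and Koyejo (2020) asked whether minimizing a surrogate loss likewise finds a top-$k$ separator. They proved that CE can fail for $k=2$, although it is top-$k$ consistent over all measurable functions. They also proved that two truncated hinge losses succeed. These two losses are non-convex, so the result gives no efficient algorithm.

There are three natural remedies: another convex loss, a richer feature map, or a longer list of guesses. This leaves the following question: *Can top-$k$ separable data be learned by convex loss minimization, and at what cost in list size and number of features?*

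We answer it for every fixed $k$. Our contributions are as follows.

- We find the exact list size at which convex losses on linear scores begin to work: $\ell>2(k-1)/\gamma$.
- For every shorter list, down to $\ell=k$, we construct a consistent convex loss and an online algorithm. They use polynomial features whose degree is logarithmic in $k/(\gamma\ell)$ for fixed $k$.
- We prove a matching lower bound for arbitrary feature maps. In particular, polynomially many features shorten the list by at most a constant factor, even for $k=2$.
- We prove a statistical query (SQ) lower bound. It shows that, for large constant $k$, a polynomial dependence of the list size on $1/\gamma$ persists beyond convex methods.

**Table 1.** Learning top-$k$ separable data with $k\ge2$. Here $\Lambda=k/(\gamma\ell)$, and the theorems give the parameter ranges.

| Method | Convex | List size | Result |
|---|---|---|---|
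| CE, linear scores (Yang and Koyejo, 2020) | Yes | $k$ | Fails for $k=2$ |
| Truncated hinge (Yang and Koyejo, 2020) | No | $k$ | Consistent |
| Best loss on linear scores (Theorem 1) | Yes | $\ell$ | Consistent iff $\ell>2(k-1)/\gamma$ |
| Elimination loss (Theorem 2) | Yes | $\ell$ | $d^{O(k^2\log k\cdot\log(2k\Lambda))}$ features suffice |
| Any loss and feature map (Theorem 3) | Yes | $\ell$ | $d^{\Omega(\log\Lambda)}$ features are needed |
| Any SQ algorithm (Theorem 4) | Not required | $\le\gamma^{-c_k}/2$ | Complexity $d^{\Omega(\sqrt k)}$ |

## 2 Related Work

**Top-$k$ losses.** Lapin et al. (2015) introduced convex top-$k$ hinge losses. Yang and Koyejo (2020) and Finocchiaro et al. (2022) studied consistency over all measurable functions. Consistency on separable data with a restricted model is a different requirement, studied for $k=1$ by Long and Servedio (2013). Barnfield et al. (2026) use the average of the strongest competing scores as a convex certificate for list retrieval in associative memories. The sample complexity of list learning is studied by Charikar and Pabbaraju (2023) and Pabbaraju (2026).

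**Limits of convex surrogates.** In agnostic binary classification with margin $\gamma$, convex losses lose a factor of about $1/\gamma$ in the error (Ben-David et al., 2012). Feature maps do not remove this loss, up to logarithmic factors (Daniely et al., 2014). Those lower bounds use mislabeled examples. In our setting the target model makes no errors, and the loss is in the list size.

**Intersections of halfspaces.** The case of $k+1$ classes and $\ell=k$ contains the problem of learning an intersection of $k$ halfspaces. To see this, give the last class the score $0$, assign it to negative examples, and assign a random one of the other classes to positive examples.

Rational approximation of the sign function (Newman, 1964; Beigel et al., 1995) gives quasi-polynomial algorithms for a constant number of halfspaces with a margin (Klivans et al., 2004; Klivans and Servedio, 2008). See Patel and Vempala (2026) for recent bounds. For the intersection of two majorities, Sherstov (2013) proved a logarithmic lower bound on threshold degree, and Bun et al. (2019) proved a quasi-polynomial lower bound on sign-rank. Tiegel (2024) proved hardness for a growing number of halfspaces.

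These are the closest earlier results. Through the reduction they concern $\ell=k$, and the instances become trivial with one more guess. Our bounds cover list sizes up to order $k/\gamma$.

## 3 Convex Losses under Top-k Separability

**Notations.** Let $[K]=\{1,\dots,K\}$ be the set of labels. Throughout, $2\le k\le\ell<K$, $\gamma\in(0,1]$ and $\Lambda=k/(\gamma\ell)$. Logarithms are natural unless a base is shown.

**Definition 1.** A label $y$ is *$(k,\gamma)$-good* for a score vector $\mathbf f$ if at most $k-1$ labels $j\ne y$ have $f_j>f_y-\gamma$. A distribution on $[-1,1]^d\times[K]$ is *$(k,\gamma)$-separable* if there is $W\in[-1,1]^{K\times d}$ such that, almost surely, $W\mathbf x\in[-1,1]^K$ and $y$ is $(k,\gamma)$-good for $W\mathbf x$.

This covers both the Euclidean and the $\ell_1/\ell_\infty$ normalization of the margin. In all our lower bounds, the rows of $W$ have $\ell_1$ norm at most one.

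**Definition 2.** A *convex method with $N$ features* consists of

- a feature map $\Phi:[-1,1]^d\to\mathbb R^N$;
- a loss $\psi:\mathbb R^m\times[K]\to\mathbb R$ that is convex in its first argument, where $m$ is arbitrary;
- a decoder that maps each $\mathbf u\in\mathbb R^m$ to a list of at most $\ell$ labels.

Its models are $\mathbf u=\Theta\Phi(\mathbf x)+\mathbf b$. The *list error* of a model is the probability that its decoded list omits $y$. The method is *consistent* if, for every finitely supported $(k,\gamma)$-separable distribution, the list error tends to zero along every sequence of models whose $\psi$-risk tends to the infimum.

Our positive results hold without the restriction to finite support.

### 3.1 Linear Scores

Both of our lower bounds for convex methods use the following observation, which also underlies linear concept erasure (Belrose et al., 2023).

**Lemma 1.** Suppose $y$ is uniform on $\ell+1$ labels and $\mathbb E[\Phi(\mathbf x)\mid y]$ does not depend on $y$. Then constant models approach the infimum of the $\psi$-risk, and each has list error at least $1/(\ell+1)$.

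*Proof.* Let $\bar\Phi$ be the common mean. By Jensen's inequality within each class, the constant model $\Theta\bar\Phi+\mathbf b$ has risk no larger than the model $(\Theta,\mathbf b)$. A fixed list omits one of the $\ell+1$ labels. ∎

Consider the averaged hinge loss of Yang and Koyejo (2020), a variant of the loss of Lapin et al. (2015), with parameter $\ell$:

$$\psi_\ell(\mathbf u,y)=\max_{S\subseteq[K]\setminus\{y\},\ |S|=\ell}\Big(1+\frac1\ell\sum_{j\in S}u_j-u_y\Big)_+ .$$

**Theorem 1.** Let $\Phi(\mathbf x)=\mathbf x$. If $\ell\gamma>2(k-1)$, then $\psi_\ell$ with the top-$\ell$ decoder is consistent. If $\ell\gamma\le2(k-1)$ and $d\ge K$, then no convex loss and decoder are consistent.

**Remark:** The failure of CE is therefore shared by every convex loss. Proofs of the theorems and the remaining lemmas are in the appendix.

### 3.2 The Elimination Loss

To produce shorter lists, we repeatedly discard a label that cannot be good.

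**Definition 3.** A *certificate* on $L$ labels is a tuple of polynomials $P_1,\dots,P_L$ on $\mathbb R^L$ such that $\sum_iP_i\equiv0$, and $P_y(\mathbf f)>0$ whenever $y$ is $(k,\gamma)$-good for $\mathbf f\in[-1,1]^L$.

Some $P_i$ is always non-positive, and that label can be discarded. Theorem 1 corresponds to $P_i=\sum_j(f_i-f_j)$.

**Lemma 2.** Let $\ell\gamma\le2k$. For some $L$ with $k+1\le L\le\ell+1$, there is an explicit certificate on $L$ labels of degree at most

$$D=O\big(k^2\log k\cdot\log(2k\Lambda)\big).$$

The coefficients of each $P_i$ have $\ell_1$ norm at most $(k/\gamma)^{O(D)}$, and $P_y\ge(\gamma/k)^{O(D)}$ for good $y$.

The construction averages the scores within $2k+1$ groups of labels. The few high scores raise a group mean by only $O(k^2/\ell)$. We therefore need to compare the means accurately only at scales between $\gamma$ and $k^{O(1)}/\ell$. Each doubling of this range adds a fixed amount to the degree.

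Now let $\Phi$ list the monomials of $\mathbf x$ of degree at most $D$. Index $\mathbf u$ by the monomials of degree at most $D$ in $K$ variables. For $S\subseteq[K]$ of size $L$, let $(P_{S,i})_{i\in S}$ be the certificate in the variables $(f_j)_{j\in S}$. Write $P_{S,i}[\mathbf u]$ for the linear form obtained by replacing each monomial with the corresponding entry of $\mathbf u$. The *elimination loss* is

$$\psi_{\rm el}(\mathbf u,y)=\max_{S\ni y,\ |S|=L}\big(1-P_{S,y}[\mathbf u]\big)_+ .$$

While more than $\ell$ labels remain, the decoder takes the first $L$ of them as $S$ and discards a label $i\in S$ with $P_{S,i}[\mathbf u]\le0$.

Training does not need the maximum over all $S$. Let $\theta(W)$ list the monomials of degree at most $D$ in the entries of $W$. Define $\phi_{S,i}(\mathbf x)$ by the polynomial identity $P_{S,i}(W\mathbf x)=\langle\theta(W),\phi_{S,i}(\mathbf x)\rangle$.

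> **Algorithm 1: Elimination Perceptron**
> 1. Initialize $\theta=0$. For each example, perform steps 2–4.
> 2. Receive $\mathbf x$ and set $A=[K]$.
> 3. While $|A|>\ell$, let $S$ be the first $L$ labels of $A$, and remove from $A$ a label $i\in S$ with $\langle\theta,\phi_{S,i}(\mathbf x)\rangle\le0$.
> 4. Predict $A$ and receive $y$. If $y$ was removed using the set $S$, update $\theta\leftarrow\theta+\phi_{S,y}(\mathbf x)$.

**Theorem 2.** Let $\ell\gamma\le2k$ and let $D$ be as in Lemma 2. The elimination loss is consistent and uses at most $(d+1)^D$ features. On any sequence that is $(k,\gamma)$-separated by one matrix $W$, Algorithm 1 makes at most $(Kd/\gamma)^{O(D)}$ mistakes and uses $(Kd/\gamma)^{O(D)}$ arithmetic operations per example.

**Remark:** By online-to-batch conversion (Littlestone, 1989), list error $\epsilon$ is achievable in time $(Kd/\gamma)^{O(D)}\operatorname{poly}(1/\epsilon)$. For fixed $k$, lists of size exactly $k$ can thus be learned in quasi-polynomial time with any number of classes.

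### 3.3 A Matching Lower Bound

**Theorem 3.** Let $\Lambda\ge10^5$ and $d\ge\gamma^{-16}$. Let $\Phi:[-1,1]^d\to\mathbb R^N$ be any map with

$$N+1<d^{\frac1{72}\log(\Lambda/12)}.$$

Then there is a finitely supported $(k,\gamma)$-separable distribution whose label is uniform on $\ell+1$ classes, all with the same mean of $\Phi$. Consequently, no convex method with this feature map is consistent.

**Remark:** For fixed $k$ in this range, Theorems 2 and 3 show that the least number of features is $d^{\Theta(\log\Lambda)}$. For every $k$ and constant $C$, a method with $d^C$ features needs $\ell=\Omega_C(k/\gamma)$, and $\psi_\ell$ already achieves this order. If $K\ge2\ell$, applying the theorem with $2\ell-1$ in place of $\ell$ raises the error of the constant models to $1/2$.

The core of the proof is that low-degree polynomials cannot even approximately form a certificate.

**Lemma 3.** Let $D\ge1$, $\xi\ge0$ and $0<L\gamma'\le e^{-9D}$. Let $p_i(\mathbf f)=\sum_\beta c_{i,\beta}\mathbf f^\beta$, $i\in[L]$, be polynomials of degree at most $D$ with $\sum_ip_i\equiv0$. Suppose $p_i(\mathbf f)\ge-\xi$ whenever $i$ is $(2,\gamma')$-good for $\mathbf f\in[-1,1]^L$. Then, for every $\beta$,

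$$\sum_i|c_{i,\beta}|\le4L\xi\,e^{9D^2}.$$

To prove this, we choose magnitudes for the scores at which a single monomial dominates. A good label tolerates one competitor above it, so we may flip one sign to make that monomial positive. Its coefficient must then be nearly non-negative in every $p_i$, although these coefficients sum to zero.

The sign argument goes back to Minsky and Papert (1969). We select the monomial by a multivariate form of the Wiman–Valiron comparison method (Hayman, 1974).

### 3.4 Beyond Convex Methods

An SQ algorithm (Kearns, 1998) submits functions $Q(\mathbf x,y)\in[-1,1]$ and receives their expectations up to an additive tolerance. It may choose its features adaptively and need not minimize a loss.

**Theorem 4.** Let $k\ge8$, $s=\lfloor\sqrt{k/2}\rfloor$ and $c_k=1/(7s\log(2es))$. Let $\gamma$ be sufficiently small in terms of $k$, let $\ell<K\le\gamma^{-c_k}$, and let $d$ be sufficiently large in terms of $k$ and $\gamma$. Consider any SQ algorithm that makes at most $d^{s/8}$ queries of tolerance $d^{-s/8}$ and outputs a predictor with lists of size at most $\ell$. For some $(k,\gamma)$-separable distribution and valid oracle, with probability at least $2/3$ its list error is at least

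$$1-\ell/K-d^{-s/8}.$$

**Remark:** Random guessing has error $1-\ell/K$. Hence an SQ learner whose complexity is polynomial in $d$, with an exponent independent of $k$, needs lists of size $\gamma^{-\Omega(1)}$ for some constant $k$.

## 4 Conclusions

Convex losses learn top-$k$ separable data with polynomially many features at list size $\Theta(k/\gamma)$, and this order cannot be improved. For fixed $k$, shortening the list by a large factor $\Lambda$ costs $d^{\Theta(\log\Lambda)}$ features.

We have not determined the optimal dependence of this exponent on $k$, or the optimal list size for general feature maps under Euclidean normalization. For $k=2$, our lower bound covers convex methods only. A general polynomial-time algorithm for $k=\ell=2$ would also learn intersections of two halfspaces with a margin.

## Appendix A. Proof for Theorem 1

Let $y$ be good for $\mathbf f=W\mathbf x$. Since $K>k$, some label has score at most $f_y-\gamma$, so $f_y\ge\gamma-1$. Thus $f_y-f_j\ge\gamma-2$ for the at most $k-1$ exceptional labels, and $f_y-f_j\ge\gamma$ for all other $j\ne y$. For every set $S$ of $\ell$ labels other than $y$,

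$$\sum_{j\in S}(f_y-f_j)\ge\ell\gamma-2(k-1).$$

If the right side is positive, a multiple of $W$ has zero $\psi_\ell$-risk. Also $\psi_\ell\ge1$ whenever the top-$\ell$ list omits $y$. This proves consistency.

Now let $\ell\gamma\le2(k-1)$, and let $W$ select the first $K$ coordinates. Draw $y$ uniformly from $[\ell+1]$ and set $x_y=\gamma-1$. Choose $k-1$ of the other labels in $[\ell+1]$ uniformly, and set their coordinates to $\ell\gamma/(k-1)-1\in[-1,1]$. Set all remaining coordinates to $-1$.

The label $y$ is always good. In every class, each of the first $\ell+1$ coordinates has mean $\gamma-1$ and the rest equal $-1$. Lemma 1 applies. ∎

## Appendix B. Proofs for Lemma 2 and Theorem 2

### B.1 Two rational functions

Let $\sigma=\gamma/2$. The integer $G$ and the range $R\ge\sigma$ will be chosen below. Put

$$J=\lceil\log_2(R/\sigma)\rceil,\qquad \mathcal S=\{\sigma,2\sigma,\dots,2^J\sigma\},\qquad b=\lceil\log_2(32G^4)\rceil,$$

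and define

$$v(z)=\prod_{s\in\mathcal S}\left(\frac{s^2+sz+z^2}{s^2-sz+z^2}\right)^b,\qquad w(z)=\sum_{s\in\mathcal S}\frac{s}{s^2+z^2}.$$

The function $v$ is a variant of Newman's (1964) product. Each fraction in it is positive, at most $1$ for $z\le0$, at least $1$ for $z\ge0$, and greater than $2$ for $s\le z\le2s$. Hence $v\le1$ on $(-\infty,0]$, $v(0)=1$, and $v\ge32G^4$ on $[\sigma,R]$.

For real numbers $m_1,\dots,m_G$ with minimum $m_*$, let

$$u_g=\Big(\sum_{h=1}^Gv(m_g-m_h)\Big)^{-1},\qquad \bar u=\frac1G\sum_gu_g .$$

A minimizing index has $u_g\ge1/G$. Therefore

$$0<u_g\le1,\qquad \bar u\ge\frac1{G^2},\qquad u_g\le\frac1{32G^4}\ \text{ if }\ \sigma\le m_g-m_*\le R.\tag{1}$$

The function $w$ decreases in $|z|$. With $a=\max(\sigma,|z|)$,

$$w(z)\le\frac4a\ \text{ for all }z,\qquad w(z)\ge\frac2{5a}\ \text{ for }|z|\le R.\tag{2}$$

For the upper bound, the scales $s\ge a$ contribute at most $\sum1/s\le2/a$. Scales $s<a$ exist only if $a=|z|$, and they contribute at most $\sum s/a^2\le2/a$. For the lower bound, keep only the scale in $(a/2,a]$.

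### B.2 Proof for Lemma 2

We first construct rational functions $C_i$ with $\sum_iC_i=0$ and $C_y\ge1/(4G^2)$ for good $y$.

**Short lists: $\ell<2k$.** Take $L=G=k+1$, $R=2$, $m_i=f_i$ and $C_i=\bar u-u_i$. A good $y$ has $\gamma\le f_y-m_*\le2$, so (1) gives the claim. Here $R/\sigma\le8\Lambda$.

**Long lists: $\ell\ge2k$.** Take

$$G=2k+1,\qquad n=\lfloor(\ell+1)/G\rfloor,\qquad L=Gn,\qquad \rho=2k/n,\qquad R=17G^5\rho.$$

Then $\gamma\le\rho\le4kG/\ell$, so $1\le R/\sigma\le136G^6\Lambda$. Split the labels into $G$ groups of size $n$. Let $m_g$ be the mean score of group $g$, and let $\bar m$ be the overall mean. Let $d_g$ be the $k$-th smallest of the $2k$ distances $|m_g-m_h|$, $h\ne g$.

Let $e_j$ denote the $j$-th elementary symmetric polynomial. For $a_1\ge\dots\ge a_{2k}>0$,

$$a_k/k\le e_k/e_{k-1}\le(k+1)a_k.$$

The first inequality holds because every $(k-1)$-subset misses an index at most $k$, so $ke_k\ge a_ke_{k-1}$. The second follows by removing the largest index from each $k$-subset, since that index lies in $\{k,\dots,2k\}$.

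Let $\omega_g$ be the ratio $e_k/e_{k-1}$ of the numbers $w(m_g-m_h)$, $h\ne g$. Their $k$-th largest value is $w(d_g)$. By (2),

$$\omega_g\le\frac{6k}{\max(\sigma,d_g)},\qquad\text{and}\qquad \omega_g\ge\frac{2}{5k\max(\sigma,d_g)}\ \text{ if }d_g\le R.\tag{3}$$

For a label $i$ in group $g$, define

$$C_i=u_g\big(5k\,\omega_g\,(f_i-m_g)-1\big)+\bar u+\frac{f_i-\bar m}{2G^2\rho}.\tag{4}$$

The groups have equal size, so $\sum_iC_i=0$.

Let $y$ be good, let $g$ be its group, and put $t=f_y-\gamma$. At most $k$ labels, including $y$, have score above $t$. Hence $t\ge-1$, all group means are at most $t+\rho$, and at least $k+1$ group means are at most $t$. It follows that $f_y-\bar m\ge(t-m_*)/G-\rho$. By (1),

$$\bar u+\frac{f_y-\bar m}{2G^2\rho}\ge\frac1{2G^2}+\frac{t-m_*}{2G^3\rho}\ge\frac1{2G^2}.\tag{5}$$

Among $g$ and its $k$ nearest groups, one has mean at most $t$, so $m_g-f_y\le d_g$. By (3), the first term of (4) for $i=y$ is at least $-(30k^2+1)u_g\ge-8G^2u_g$. There are three cases.

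1. Suppose $t-m_*\ge16G^5\rho$. Then (5) and $u_g\le1$ give $C_y\ge1/(2G^2)$. In the other two cases this inequality fails, so all group means are within $R$ of each other.
2. Suppose $m_g-m_*\ge\sigma$. By (1), the first term is at least $-1/(4G^2)$, so $C_y\ge1/(4G^2)$.
3. Suppose $m_g-m_*<\sigma$. Since $m_*\le t$, we have $f_y-m_g\ge\sigma$. At least $k$ other means lie in $[m_*,t]$, so $d_g\le\max(\sigma,t-m_g)\le f_y-m_g$. By (3), $5k\omega_g(f_y-m_g)\ge2$. The first term is non-negative, so $C_y\ge1/(2G^2)$.

**Clearing denominators.** Multiply the numerator and denominator of $u_g$ by the product of the denominators of its $v$-terms. This writes $u_g$ as a ratio of polynomials of degree at most $2b(J+1)G$, with a denominator that is positive everywhere. The same operation with the $w$-terms does this for $\omega_g$, with degree at most $2(J+1)G$.

Let $Q$ be the product of all these denominators, and let $P_i=QC_i$. This is a certificate of degree at most

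$$D=2(b+1)(J+1)G^2+1=O\big(k^2\log k\cdot\log(2k\Lambda)\big).$$

Each $P_i$ is a sum of $2^{O(D)}$ products of $O(D)$ factors. Each factor is a constant, a linear form or one of the quadratics above, and has coefficient norm at most $(k/\gamma)^{O(1)}$. This bounds the coefficients.

Similarly, $Q$ is a sum of products of $O(D)$ positive factors, each either a scale $s\ge\gamma/2$ or a quadratic with value at least $3s^2/4$. Thus $P_y\ge Q/(4G^2)\ge(\gamma/k)^{O(D)}$ for good $y$. ∎

### B.3 Proof for Theorem 2

A good label remains good within any subset that contains it. Hence $P_{S,y}(W\mathbf x)\ge(\gamma/k)^{O(D)}$ for every $S\ni y$.

The vector of monomials of $W\mathbf x$ is linear in $\Phi(\mathbf x)$, and a large enough multiple of it has zero elimination loss. For every $\mathbf u$ we have $\sum_{i\in S}P_{S,i}[\mathbf u]=0$, so the decoder is well defined. If it discards $y$, then $\psi_{\rm el}(\mathbf u,y)\ge1$. The list error is therefore at most the risk, whose infimum is zero.

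Likewise $\sum_{i\in S}\phi_{S,i}(\mathbf x)=0$, so Algorithm 1 is well defined. Put $\theta^*=\theta(W)$, so that $\|\theta^*\|\le(Kd+1)^{D/2}$. Every update vector $\phi$ satisfies

$$\langle\theta,\phi\rangle\le0,\qquad \langle\theta^*,\phi\rangle\ge\mu:=(\gamma/k)^{O(D)},\qquad \|\phi\|\le H:=(kd/\gamma)^{O(D)}.$$

After $M$ updates, $M\mu\le\langle\theta^*,\theta\rangle\le\|\theta^*\|H\sqrt M$. Thus $M\le(Kd/\gamma)^{O(D)}$. Each example requires expanding at most $K^2$ polynomials of degree $D$ in $Kd$ variables, which gives the operation count. ∎

## Appendix C. Proof for Lemma 3

Write $c_\beta=\sum_i|c_{i,\beta}|$ and $\varepsilon=e^{-9D}$. We may assume that some $c_\beta$ is positive.

**Selecting a monomial.** For $0\le b\le D$, define

$$\tau_b=\frac{(32D)^b}{b!},\qquad \Gamma(b)=\prod_{h=0}^{b-1}\tau_h\tau_{h+1}.$$

The sequence $\tau_b$ increases from $\tau_0=1$, and $\tau_D^2\le(32e)^{2D}\le1/\varepsilon$. Choose a multi-index $\alpha$ that maximizes

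$$V(\beta)=c_\beta\,\varepsilon^{|\beta|}\prod_j\Gamma(\beta_j).$$

Let $S$ be the support of $\alpha$, and put

$$a_j=\varepsilon\tau_{\alpha_j}^2\in[\varepsilon,1],\qquad q_j=\frac{\alpha_j+1}{32D},\qquad F=c_\alpha\mathbf a^\alpha .$$

With $r_j(b)=\tau_{\alpha_j}^{2b}/\Gamma(b)$, we have $c_\beta\mathbf a^\beta=V(\beta)\prod_jr_j(\beta_j)$. Consider the ratio

$$\frac{r_j(b+1)}{r_j(b)}=\frac{\tau_{\alpha_j}^2}{\tau_b\tau_{b+1}}.$$

For $\alpha_j\le b<D$ it is at most $\tau_{\alpha_j}/\tau_{\alpha_j+1}=q_j$. For $b<\alpha_j$ it is at least $\tau_{\alpha_j}/\tau_{\alpha_j-1}\ge1/q_j$. Since $V(\beta)\le V(\alpha)$,

$$c_\beta\mathbf a^\beta\le F\prod_jq_j^{|\beta_j-\alpha_j|}.\tag{6}$$

Also $r_j(\alpha_j)\ge r_j(0)=1$ and $\Gamma\ge1$, so

$$c_\beta\varepsilon^D\le V(\beta)\le V(\alpha)\le F.\tag{7}$$

Finally, $\sum_{j\in S}q_j\le2|\alpha|/(32D)\le1/16$, which gives

$$\prod_{j\in S}\frac{1+q_j}{1-q_j}\le\frac1{1-2\sum_{j\in S}q_j}\le\frac87.\tag{8}$$

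**Choosing a test point for each label.** For $i\in[L]$, define $\mathbf f^{(i)}$ as follows.

- Coordinate $i$ equals $a_i$ if $i\in S$, and $\gamma'$ otherwise.
- Coordinates outside $S\cup\{i\}$ equal $0$.
- Coordinates $j\in S\setminus\{i\}$ equal $-a_j$. If this makes the monomial $\mathbf f^\alpha$ negative, some such $j$ has odd $\alpha_j$, and we change that one coordinate to $+a_j$.

Coordinate $i$ is at least $\gamma'$, and at most one other coordinate is positive. So $i$ is $(2,\gamma')$-good for $\mathbf f^{(i)}$, and

$$-\xi\le p_i(\mathbf f^{(i)})=c_{i,\alpha}\mathbf a^\alpha+E_i,\tag{9}$$

where $E_i$ is the contribution of the monomials $\beta\ne\alpha$.

**Bounding the remainder.** By (6) and (8), the monomials supported in $S$ contribute at most $F/7$ to $\sum_i|E_i|$.

Any other monomial that contributes to $E_i$ has $i\notin S$, support in $S\cup\{i\}$, and $\beta_i\ge1$. For such $i$ we have $\gamma'\le a_i/L$ and $q_i\le1/32$. Summed over $i$, these monomials contribute at most

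$$L\cdot\frac87F\sum_{b\ge1}(32L)^{-b}\le\frac{8F}{217}.$$

Hence $\sum_i|E_i|\le F/4$.

Since $\sum_ic_{i,\alpha}=0$, the negative numbers among $c_{i,\alpha}\mathbf a^\alpha$ sum to $-F/2$. Summing (9) over those indices gives $-L\xi\le-F/2+F/4$, so $F\le4L\xi$. Now apply (7). ∎

## Appendix D. Proof for Theorem 3

We combine pattern matrices (Sherstov, 2011) with Forster's normalization, as Razborov and Sherstov (2010) do for sign-rank. Here signs are prescribed only for good labels. We handle this by also applying the pattern matrix estimate to the squared entries.

We use the following theorem of Forster (2002). Let $X\subset\mathbb R^r$ be finite, with $|X|\ge r$ and any $r$ of its elements linearly independent. Then there is an invertible matrix $A$ such that the unit vectors $A\mathbf v/\|A\mathbf v\|$, for uniform $\mathbf v\in X$, have second moment matrix $I/r$.

**Step 1: Reduction to $k=2$.** Split $[\ell+1]$ into $L=\lceil(\ell+1)/\lfloor k/2\rfloor\rceil$ groups of size at most $\lfloor k/2\rfloor$. Then $3\le L\le6\ell/k$. Labels in a group will share a score and a class-conditional distribution. Labels outside $[\ell+1]$ get the score $-1$ through a constant input coordinate.

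If a group is $(2,\gamma)$-good among the $L$ group scores, then each of its labels is $(k,\gamma)$-good. It therefore suffices to construct $L$ classes with equal feature means for $k=2$. Set

$$D=\Big\lfloor\tfrac19\log\tfrac1{2L\gamma}\Big\rfloor,\qquad B=\lceil\sqrt d\rceil,\qquad \eta=B^{-(D+1)/2},\qquad n=\lceil8\gamma^{-2}\log(2L/\eta)\rceil.$$

The assumptions give $D\ge1$, $D+1\ge\frac19\log(\Lambda/12)$ and $d\ge10^{80}$. They also give $n\le\gamma^{-2}\log^2d$, and hence $LnB\le2d^{11/16}\log^2d<d$.

Use inputs $\mathbf x\in\{\pm1\}^{L\times n\times B}$, with the remaining coordinates fixed to $1$. A target $W=(\pi,\epsilon)$ consists of a map $\pi:[L]\times[n]\to[B]$ and signs $\epsilon\in\{\pm1\}^{L\times n}$. Its scores are

$$(W\mathbf x)_j=\frac1n\sum_{a=1}^nz_{ja},\qquad z_{ja}=\epsilon_{ja}\,x_{j,a,\pi(j,a)}.$$

Let $\mathcal C_i(W)$ be the convex hull of $\Phi(\mathbf x)$ over the inputs for which $i$ is $(2,\gamma)$-good. This set is nonempty and compact. If the $L$ hulls have a common point for some $W$, the corresponding convex combinations are the required class-conditional distributions.

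Suppose that they have no common point for any $W$. We will show that $N+1\ge d^{(D+1)/8}$, which contradicts the assumption on $N$. We may assume $N+1\le2^{LnB}$, since otherwise $N+1>2^n\ge1/\eta$ already gives this bound.

**Step 2: Separation and normalization.** Fix $W$. The compact convex set $\prod_i\mathcal C_i(W)$ is disjoint from the diagonal subspace. So there are vectors $\mathbf v_i$ with $\sum_i\mathbf v_i=0$ such that the numbers $b_i=\min_{\mathcal C_i(W)}\langle\mathbf v_i,\cdot\rangle$ have positive mean $\bar b$. The affine functions $\langle\mathbf v_i,\cdot\rangle-b_i+\bar b$ sum to zero, and the $i$-th is positive on $\mathcal C_i(W)$.

With $\phi(\mathbf x)=(\Phi(\mathbf x),1)$, we obtain

$$P_i(W,\mathbf x)=\langle\theta_i(W),\phi(\mathbf x)\rangle,\qquad \sum_i\theta_i(W)=0,\qquad P_i(W,\mathbf x)>0\ \text{ if $i$ is good}.$$

These are finitely many strict inequalities, so we may perturb the vectors $\phi(\mathbf x)$ into general position. Apply Forster's theorem to them, and apply $A^{-\top}$ to every $\theta_i(W)$. Then rescale for each $W$ so that $\sum_i\|\theta_i(W)\|^2=1$. The displayed properties are preserved. In addition, $\|\phi(\mathbf x)\|=1$, $|P_i|\le1$, and

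$$\sum_i\mathbb E[P_i^2]=\frac1{N+1}\qquad\text{for uniform }(W,\mathbf x).\tag{10}$$

**Step 3: Averaging gives low-degree polynomials.** For $\mathbf f\in[-1,1]^L$, let $\mathbb E_{\mathbf f}$ denote expectation under the density $\prod_{j,a}(1+f_jz_{ja})$ relative to uniform $(W,\mathbf x)$. Under this law, the $z_{ja}$ are independent with means $f_j$.

Let $H=\langle\theta(W),\varphi(\mathbf x)\rangle$, where both vectors always have norm at most one. Expanding the density gives

$$\mathbb E_{\mathbf f}H=\sum_{T\subseteq[L]\times[n]}h_T\prod_{(j,a)\in T}f_j,\qquad h_T=\mathbb E_\pi\big\langle\hat\theta_\pi(T),\hat\varphi(T^\pi)\big\rangle .$$

Here $\hat\theta_\pi$ is the Fourier transform of $\theta(\pi,\cdot)$, $\hat\varphi$ is that of $\varphi$, and $T^\pi=\{(j,a,\pi(j,a)):(j,a)\in T\}$. A fixed set $U$ of input coordinates can equal $T^\pi$ for only one $T$, and does so with probability at most $B^{-|U|}$. By the Cauchy–Schwarz inequality and Parseval's identity,

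$$\sum_{|T|>D}|h_T|\le\Big(\mathbb E_\pi\sum_{|T|>D}\|\hat\varphi(T^\pi)\|^2\Big)^{1/2}\le\eta .$$

So $\mathbb E_{\mathbf f}H$ is within $\eta$ of its truncation to degree $D$, throughout $[-1,1]^L$.

This applies to $P_i$ and to $P_i^2=\langle\theta_i\otimes\theta_i,\phi\otimes\phi\rangle$. Call the two truncations $p_i$ and $s_i$. Then $\sum_ip_i\equiv0$, and (10) says that $\sum_is_i(0)=1/(N+1)$.

**Step 4: Applying Lemma 3.** Let $i$ be $(2,2\gamma)$-good for $\mathbf f$. By Hoeffding's inequality, $\|W\mathbf x-\mathbf f\|_\infty\le\gamma/2$ except with probability $2Le^{-n\gamma^2/8}\le\eta$. When this holds, $i$ is $(2,\gamma)$-good for $W\mathbf x$, so $P_i>0$. Since $|P_i|\le1$,

$$p_i(\mathbf f)\ge-2\eta,\qquad \mathbb E_{\mathbf f}P_i^2\le\mathbb E_{\mathbf f}|P_i|\le p_i(\mathbf f)+3\eta.\tag{11}$$

Lemma 3, with $\gamma'=2\gamma$ and $\xi=2\eta$, bounds every coefficient of $p_i$ by $8L\eta e^{9D^2}$.

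For $\lambda\in[1/2,1]$, the label $i$ is $(2,2\gamma)$-good for $\lambda\mathbf e_i$, and $p_i(\lambda\mathbf e_i)$ has at most $D+1$ terms. By (11),

$$|s_i(\lambda\mathbf e_i)|\le10L(D+1)e^{9D^2}\eta .$$

By the extremal property of the Chebyshev polynomial $T_D$, the value at $0$ of a polynomial of degree $D$ is at most $T_D(3)\le6^D$ times its maximum modulus on $[1/2,1]$. Summing over $i$ gives

$$\frac1{N+1}\le10L^2(D+1)6^De^{9D^2}\eta\le\gamma^{-(D+3)}\eta .$$

The last step uses $L\le1/\gamma$ and $10(D+1)6^D\le e^{9D}\le1/\gamma$. Since $D+3\le2(D+1)$,

$$N+1\ge(B\gamma^4)^{(D+1)/2}\ge d^{(D+1)/8}.$$

This is the required contradiction. Inconsistency follows from Lemma 1. ∎

## Appendix E. Proof for Theorem 4

We hide a parity and represent it by a polynomial on the central Hamming levels, an idea used by Daniely (2016). Related moment-matching constructions appear in Diakonikolas and Kane (2022) and Tiegel (2024). The additional step is to couple the errors of this representation so that at most $k-1$ ever occur together.

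Set

$$r=\Big\lfloor\frac{\log(1/\gamma)}{2\log(2es)}\Big\rfloor-1,\qquad n=sr,\qquad m=\Big\lfloor\frac r{2s}\Big\rfloor,\qquad \delta=e^{-r/(3s)}.$$

For small enough $\gamma$, the integer $r$ is as large as needed below, and $K\delta\le1$.

**Step 1: The score.** For $\mathbf z\in\{\pm1\}^n$, let $\sigma(\mathbf z)=\sum_az_a$. Let $\nu_+$ and $\nu$ be uniform on the strings with product $+1$ and $-1$, respectively. Let $V$ be the set of values of $\sigma$ in $[-2r,2r]$ that occur under $\nu$. These values are spaced by $4$, and $q:=|V|\in\{r,r+1\}$. Define

$$p(\mathbf z)=\prod_{v\in V}\Big(\frac{\sigma(\mathbf z)-v}{2n}\Big)^2 .$$

Its coefficients have $\ell_1$ norm at most one, and $p=0$ when $\sigma\in V$. On the support of $\nu_+$, the $j$-th smallest distance $|\sigma-v|$ is at least $j$. There,

$$p\ge\big(q!/(2n)^q\big)^2\ge(2es)^{-2(r+1)}\ge\gamma .$$

**Step 2: Splitting $\nu$.** Let $E=\{|\sigma|>2r\}$. Hoeffding's inequality gives $\nu(E)\le4e^{-2r/s}$.

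Bonami's lemma states that $\|h\|_4\le3^{m/2}\|h\|_2$ for polynomials $h$ of degree at most $m$ on the uniform cube (O'Donnell, 2014). It also holds under $\nu$, which matches all uniform moments of degree below $n>4m$. Hölder's inequality then gives $\|h\|_2\le3^m\|h\|_1$ under $\nu$. Hence

$$\mathbb E_\nu[|h|\mathbb I_E]\le2e^{-r/s}3^m\|h\|_1\le\tfrac\delta2\|h\|_1,\qquad\text{so}\qquad |\mathbb E_\nu[h\mathbb I_E]|\le\delta\,\mathbb E_\nu[|h|\mathbb I_{E^c}].$$

By the Hahn–Banach theorem, there is a function $g$ with $|g|\le\delta$ such that $\mathbb E_\nu[gh\mathbb I_{E^c}]=\mathbb E_\nu[h\mathbb I_E]$ for all such $h$. Define

$$\nu_0=(1+g)\mathbb I_{E^c}\,\nu,\qquad \nu_1=\big(\nu-(1-\delta)\nu_0\big)/\delta .$$

Both are probability distributions that match the uniform moments up to degree $m$. Moreover, $p=0$ on the support of $\nu_0$.

**Step 3: Coupling the exceptions.** Given $y$, draw a set $I\subseteq[K]\setminus\{y\}$ of size at most $k-1$ with

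$$\Pr(I=A)=\delta^{|A|}\sum_{j=0}^{k-1-|A|}(-1)^j\binom{K-1-|A|}{j}\delta^j .$$

Since $K\delta\le1$, the terms of the alternating sum are non-increasing in magnitude, so these numbers are non-negative. Inclusion–exclusion gives $\Pr(I\supseteq A)=\delta^{|A|}$ for all $|A|\le k-1$, including $A=\emptyset$. So this is a distribution, and the events $\{j\in I\}$ are $(k-1)$-wise independent with probability $\delta$.

Draw $y$ uniformly from $[K]$, and then draw $I$. Given these, draw $K$ independent blocks: $\mathbf z^y\sim\nu_+$, $\mathbf z^j\sim\nu_1$ for $j\in I$, and $\mathbf z^j\sim\nu_0$ otherwise. With scores $f_j=p(\mathbf z^j)$, the label $y$ is always $(k,\gamma)$-good.

We claim that, given $y$, every monomial indexed by $T=(T_1,\dots,T_K)$ with $0<|T|<n$ has mean zero. This is clear if $T_y\ne\emptyset$, or if $0<|T_j|\le m$ for some $j\ne y$. Otherwise the number of nonempty $T_j$ is less than $n/(m+1)\le2s^2\le k$. The corresponding blocks are then independent with law $\nu$, and the mean is again zero.

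**Step 4: Hiding the blocks.** Place each $\mathbf z^j$ in an independent uniformly random set of $n$ positions within a block of $M$ bits, and fill the other positions uniformly. These hidden sets are fixed once for all examples.

Let $\mathbf x$ list the multilinear monomials of degree at most $2r+2$ within each block, padded with zeros. Here $M$ is the largest integer with $K(M+1)^{2r+2}\le d$. Every choice of hidden sets gives a $(k,\gamma)$-separable distribution. In the *null distribution*, all $KM$ bits are uniform and independent of $y$.

Fix a query $Q$, and let $\hat Q_y$ be its Fourier transform as a function of the $KM$ bits. By Step 3, the difference $\Delta$ between its expectations under the two distributions involves only sets $T$ of hidden positions with $|T|\ge n$. There are at most $2^{nK}$ such sets. A fixed $T$ consists of hidden positions with probability at most $(n/M)^{|T|}$. Averaging over the hidden sets, the Cauchy–Schwarz inequality and Parseval's identity give

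$$\mathbb E[\Delta^2]\le2^{nK}\Big(\frac nM\Big)^n\,\mathbb E_y\sum_T\hat Q_y(T)^2\le2^{nK}\Big(\frac nM\Big)^n=O(d^{-2s/5}).$$

The last step uses $r\ge4$, and the constant depends only on $k$ and $\gamma$.

Run the algorithm with exact answers from the null distribution. Add one last query, the indicator that its output list contains $y$, whose null expectation is at most $\ell/K$. All these queries are independent of the hidden sets. By Markov's inequality and a union bound, all have $|\Delta|\le d^{-s/8}$ except with probability

$$O\big(d^{s/8}\cdot d^{s/4}\cdot d^{-2s/5}\big)=o(1).$$

For some fixed choice of hidden sets, this event therefore has probability at least $2/3$ over the algorithm's randomness. Let the oracle return the null answer whenever it is valid, and the true expectation otherwise. On this event the algorithm outputs the same predictor as in the null run, and its list error is at least $1-\ell/K-d^{-s/8}$. ∎
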